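# A short analysis of Wu's algorithm for the metric $p$-source communication spanning tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu showed that, for every fixed $p\geqslant 2$, the optimal $p$-source communication spanning tree of an $n$-vertex metric graph can be approximated within ratio 2 in $O(n^{p-1})$ time. We give a shorter, self-contained proof for the same algorithm and the same bounds. Vertices are eliminated from an optimal tree until at most $2p-2$ remain. When one vertex is restored, its neighbors form a clique of the remaining tree, so it has at most two edges. Keeping only the better edge at most doubles its cost. We also shorten Wu's proof that the problem is NP-hard for every fixed $p\geqslant 2$, even with unit requirements. As in his paper, edges of length zero are allowed.

*Keywords:* Approximation algorithms; Spanning trees; Vertex elimination

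## 1. Introduction

In Hu's *optimum communication spanning tree* (OCT) problem [2], the input is a graph with nonnegative edge lengths and a requirement $\lambda(u,v)\geqslant 0$ for every pair of vertices. One seeks a spanning tree $T$ minimizing $\sum_{u,v}\lambda(u,v)d_T(u,v)$. Much of the literature, surveyed in [10], concerns requirements of a special form.

- Unit requirements give the *minimum routing cost spanning tree* (MRCT) problem, which has a polynomial time approximation scheme (PTAS) [13].
- Product requirements $\lambda(u,v)=r(u)r(v)$ also admit a PTAS [12].
- Sum requirements $\lambda(u,v)=r(u)+r(v)$ admit a 2-approximation [11], and a PTAS on metric graphs [6].

In the *$p$-source* problem ($p$-OCT), requirements are arbitrary on pairs containing one of $p$ given sources and zero elsewhere. The case of a unit requirement from each source to each vertex is called the $p$-MRCT problem. The 2-MRCT problem is NP-hard and has a PTAS [8]. Approximation schemes for some metric cases of the $p$-OCT problem appear in [5].

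The main theorem of Wu [9, Theorem 8] gives a 2-approximation of the $p$-OCT of a metric graph in $O(n^{p-1})$ time, for every fixed $p\geqslant 2$. His algorithm tries every tree on $2p-2$ vertices containing the sources, and attaches the other vertices as leaves. His is the only earlier proof of this theorem that we know.

We simplify the analysis by basing it on one standard construction, the *torso* (see, e.g., [4]), whose description by vertex elimination goes back at least to Rose, Tarjan and Lueker [7]. We use the torso twice: to shrink an optimal tree, and to restore a single vertex. The second use reduces the whole analysis to one triangle, so we never need to decompose the optimal tree or compute its cost. Table 1 lists the steps that are replaced. From [9] we retain the algorithm, the comparison of two possible attachments, and the degree count behind the number $2p-2$. That count also appears in [3, Theorem 2.3].

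Table 1. The two proofs of the approximation ratio

| Task | In [9] | Here |
|---|---|---|
| Find a tree tried by the algorithm | Skeleton, reduced skeleton, and a padding argument when the latter is too small | Stop eliminating at $2p-2$ vertices |
| Find two candidate attachments | Partition of the optimal tree along the skeleton paths | A tree has no triangle |
| Compare with the optimum | Projections onto these paths and exact cost formulas | Reroute one edge |
| Obtain the ratio 2 | Weighted-mean calculation from the two-source theorem | $2\sqrt{xy}\leqslant x+y$ |

Section 2 fixes the notation, and Section 3 contains the entire proof of the main theorem. Section 4, which is independent of Section 3, shortens the NP-hardness proof of [9]. Section 5 closes with some remarks.

## 2. Preliminaries

Throughout, $G=(V,E,w)$ is a *metric graph*: it is complete, and its edge lengths are nonnegative and obey the triangle inequality. We put $n=|V|$ and $w(v,v)=0$. Subgraphs inherit their lengths from $G$, and $d_H$ denotes distance in a subgraph $H$. We are given a set $S\subseteq V$ of $p\geqslant 2$ sources and requirements $r_s(v)\geqslant 0$ for $s\in S$ and $v\in V$. As in [9], running times assume that the input is in memory.

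**Definition 1.** For a connected subgraph $H$ containing $S$ and a vertex $v$, the *cost of $v$ on $H$* is
$$c_H(v)=\sum_{s\in S}r_s(v)\,d_H(v,s).$$
A *$p$-OCT* is a spanning tree $T$ minimizing $c(T)=\sum_{v\in V}c_T(v)$.

## 3. Approximating $p$-OCT on metric graphs

### 3.1. The torso of a tree

**Definition 2.** Let $Y$ be a spanning tree of $G$ and let $K\subseteq V$. The *torso* $Y_K$ is the subgraph of $G$ with vertex set $K$ in which two vertices are adjacent if and only if the path between them on $Y$ has no inner vertex in $K$.

**Lemma 1.**

(a) *$d_{Y_K}(x,y)\leqslant d_Y(x,y)$ for all $x,y\in K$. In particular, $Y_K$ is connected.*

(b) *For $z\in K$, the torso $Y_{K\setminus\{z\}}$ arises from $Y_K$ by deleting $z$ and making its neighbors pairwise adjacent.*

**Proof.** (a) Cut the $x$–$y$ path of $Y$ at its vertices in $K$. The ends of each piece are adjacent in $Y_K$, and by the triangle inequality this edge is no longer than the piece.

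(b) Let $x,y\in K\setminus\{z\}$ be distinct. Suppose their path on $Y$ has no inner vertex in $K\setminus\{z\}$. If it avoids $z$, then $(x,y)$ is an edge of $Y_K$. Otherwise $(x,z)$ and $(z,y)$ are. Conversely, in either situation $Y$ contains an $x$–$y$ walk, and hence an $x$–$y$ path, with no inner vertex in $K\setminus\{z\}$. □

### 3.2. Approximating the $p$-OCT

The following is Algorithm A2 of [9], stated so as to cover $n<2p-2$ as well.

**Algorithm A**

**Input:** A metric graph $G$, a set $S$ of $p$ sources, and the requirements.

**Output:** A spanning tree of $G$.

1. For each tree $X$ in $G$ that contains $S$ and has $\min\{n,2p-2\}$ vertices, extend $X$ to a spanning tree by joining each $v\notin V(X)$ to a vertex $u\in V(X)$ that minimizes $\sum_{s\in S}r_s(v)\bigl(w(v,u)+d_X(u,s)\bigr)$.
2. Return the cheapest of these spanning trees.

**Theorem 2** (Wu [9])**.** *For every fixed $p\geqslant 2$, Algorithm A returns a 2-approximation of the $p$-OCT of a metric graph in $O(n^{p-1})$ time.*

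**Proof.** Each $X$ has at most $p-2$ non-source vertices, so there are $O(n^{p-2})$ choices. Extending one of them and evaluating the cost takes $O(n)$ time. This gives the time bound.

Let $Y$ be a $p$-OCT. Start with $K=V$, so that $Y_K=Y$ is a tree. As long as $|K|>2p-2$, the tree $Y_K$ has a non-source vertex of degree at most two, since otherwise its degrees would sum to at least
$$p+3(|K|-p)>2|K|-2.$$
Remove such a vertex from $K$. By Lemma 1(b), this deletes a leaf or replaces a two-edge path by an edge, so $Y_K$ remains a tree. We end with a tree $X=Y_K$ that the algorithm tries. Let $T$ be its extension. It suffices to prove $c_T(v)\leqslant 2c_Y(v)$ for every $v$. For $v\in K$, this follows from Lemma 1(a).

For $v\notin K$, put $H=Y_{K\cup\{v\}}$. Lemma 1(a) gives $c_H(v)\leqslant c_Y(v)$. By Lemma 1(b), $H-v$ is a subgraph of $X$, and the neighbors of $v$ in $H$ are pairwise adjacent in $X$. Since $X$ has no triangle, $v$ has one or two neighbors. If it has one, attaching $v$ there shows that $c_T(v)\leqslant c_H(v)$.

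Suppose it has two, $u_1$ and $u_2$, and let $a_i=w(v,u_i)$. Fix a shortest path on $H$ from $v$ to each source. Let $R_i$ be the sum of $r_s(v)$ over the sources $s$ whose path begins with $(v,u_i)$. Counting only first edges gives $a_1R_1+a_2R_2\leqslant c_H(v)$.

If $v$ is attached to $X$ at $u_1$, every edge of $H$ except $(v,u_2)$ is available. Replacing that edge by the detour $(v,u_1,u_2)$ lengthens a path by $a_1+w(u_1,u_2)-a_2\leqslant 2a_1$. This attachment therefore costs at most $c_H(v)+2a_1R_2$. Symmetrically, attachment at $u_2$ costs at most $c_H(v)+2a_2R_1$. The algorithm does at least as well as both, so
$$c_T(v)-c_H(v)\leqslant 2\min\{a_1R_2,\,a_2R_1\}\leqslant 2\sqrt{(a_1R_1)(a_2R_2)}\leqslant a_1R_1+a_2R_2\leqslant c_H(v).$$
Hence $c_T(v)\leqslant 2c_H(v)\leqslant 2c_Y(v)$. □

## 4. The NP-hardness

In this section $r_s(v)=1$ for all $s$ and $v$. Wu [9] reduces satisfiability to a weighted two-source problem, then passes to the metric closure, and then duplicates a source. We keep his layers of literals and his level-dependent lengths for clause edges, but write down the metric instance directly. We also replicate the clauses, a standard device, which makes it unnecessary to determine the exact cost of the other vertices.

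Consider a formula with variables $x_1,\dots,x_{q-1}$ and $m\geqslant 1$ clauses. Put
$$L=p^2q,\qquad \gamma=pL+p(p-1)q,\qquad D=(2q+p)L,\qquad M=D+\gamma+2.$$
The vertex set of $G$ is $Z\cup B$, with lengths as follows.

- Each $z\in Z$ has a *level* $\ell(z)$. Level $0$ consists of a source $s$. For $0<i<q$, level $i$ consists of the literals $x_i$ and $\bar x_i$. Level $q$ consists of the other sources $t_1,\dots,t_{p-1}$.
- Complementary literals are at distance $1$. For all other pairs in $Z$, $w(z,z')=p\,|\ell(z)-\ell(z')|$.
- The set $B$ has $M$ vertices for each clause. Distinct vertices of $B$ are at distance $L$.
- For $b\in B$ and $z\in Z$, $w(b,z)=L+(p-2)\ell(z)+\varepsilon(b,z)$. Here $\varepsilon(b,z)=0$ if $z$ is a literal of the clause of $b$, and $\varepsilon(b,z)=1$ otherwise.

This graph is metric. Triangles inside $Z$ are immediate, and a triangle with at least two vertices in $B$ has all its sides in $[L,2L]$. In a triangle $b,z,z'$ we have $w(z,z')\leqslant L$ and $|w(b,z)-w(b,z')|\leqslant w(z,z')$. Indeed, this difference is at most $(p-2)k+1\leqslant pk$ if the levels differ by $k\geqslant 1$, at most $1$ for complementary literals, and $0$ on level $q$.

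Substitution shows that, for all $b\in B$, $z\in Z$ and $j$,
$$p\,w(b,z)+w(z,s)+(p-1)\,w(z,t_j)=\gamma+p\,\varepsilon(b,z). \tag{1}$$

**Proposition 1.** *If the formula is satisfiable, some spanning tree has cost at most $mM\gamma+D$.*

**Proof.** Fix a satisfying assignment. Take the path through $s$, the true literals in order, and $t_1,\dots,t_{p-1}$. Join each false literal to its complement, and each $b\in B$ to a true literal of its clause. By (1), each vertex of $B$ costs $\gamma$. Each of the fewer than $2q+p$ vertices of $Z$ is within distance $pq$ of every source, and so costs at most $L$. □

**Proposition 2.** *If the formula is unsatisfiable, every spanning tree $T$ has $c(T)>mM\gamma+D$.*

**Proof.** Choose $t\in\{t_1,\dots,t_{p-1}\}$ minimizing $\sum_{b\in B}d_T(b,t)$. Then $c(T)\geqslant\sum_{b\in B}g(b)$, where
$$g(b)=d_T(b,s)+(p-1)\,d_T(b,t).$$
Let $P$ be the $s$–$t$ path of $T$. Its length $w(P)$ is at least $pq$.

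- Suppose $P$ contains some $b_0\in B$. For any other $b\in B$, the walk on $T$ from $s$ to $b$ and on to $t$ visits both $b$ and $b_0$. It therefore makes at least three steps of length at least $L$. Thus $g(b)\geqslant 3L+(p-2)L\geqslant\gamma+1$, and
$$c(T)\geqslant(mM-1)(\gamma+1)\geqslant mM\gamma+M-\gamma-1>mM\gamma+D.$$

- Suppose $P$ lies in $Z$. For $b\in B$, let $z$ be the first vertex of $P$ on the path of $T$ from $b$ to $s$. By (1) and the triangle inequality,
$$g(b)=p\,d_T(b,z)+d_T(z,s)+(p-1)\,d_T(z,t)\geqslant\gamma+p\,\varepsilon(b,z)+\bigl(w(P)-pq\bigr).$$
If $P$ contains complementary literals, then $w(P)\geqslant pq+1$. Otherwise, by unsatisfiability, some clause has no literal on $P$, and $\varepsilon(b,z)=1$ for its $M$ vertices. Either way, $c(T)\geqslant mM\gamma+M>mM\gamma+D$. □

**Theorem 3** (Wu [9])**.** *For every fixed $p\geqslant 2$, the $p$-MRCT problem, and hence the $p$-OCT problem, is NP-hard on metric graphs with nonnegative edge lengths.*

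**Proof.** Since $M=O(q^2)$, the construction takes polynomial time. By Propositions 1 and 2, it is a reduction from satisfiability, which is NP-complete [1]. □

## 5. Concluding remarks

The proof of Theorem 2 gives $c_T(v)\leqslant 2c_Y(v)$ at every vertex for any spanning tree $Y$, optimal or not, and the choice of $X$ depends only on $Y$ and $S$.

For $p=2$, the ratio of Algorithm A is exactly 2. Take two sources at distance 2 and a third vertex at distance 1 from each. Give that vertex a unit requirement to each source, and set all other requirements to zero. The algorithm pays 4, while the optimum is 2.

The remaining result of [9], a 3-approximation for two sources on general graphs, already has a proof of a few lines, and we do not revisit it. Our proof of Theorem 2, like the original, is confined to metric graphs, since the edges of a torso need not exist in a general graph.
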